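\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\capa}{cap}

\title{Adaptive Random Sampling for Elliptic Obstacle Problems:\\ Recovery Rates below the Energy Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the solution of the obstacle problem for the Laplacian on $(0,1)^d$, $d\ge2$, can be recovered in $L^p$ from $m$ point values of an obstacle in the unit ball of $B^s_{pq}$, where $1\le p\le2$ and $s>d/p$. The load and the boundary data are known, and only samples are counted. Deterministic methods, adaptive or not, have optimal order $s-2/p$ in $m^{-1/d}$, and so do methods with independent random points. For $p=2$ this is no better than the order $s-1$ of the energy-norm theory. Our main result is that adaptive random sampling attains a strictly higher order if and only if $d\ge3$ and $p>1$. Its order is at most $s-(2-d+d/p)_+$, and for fixed $d$ we attain this bound up to $O(s^{-1/2})$. For $H^s$ obstacles the gain in $L^2$ is therefore zero in the plane, and as $s\to\infty$ it tends to half an order for $d=3$ and to a full order for $d\ge4$. The main tool is a maximum principle that needs complementarity only on a sampled set.
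\end{abstract}

\section{Introduction}
Let $\Omega=(0,1)^d$ with $d\ge2$. Given a load $f$, boundary data $g$ and an obstacle $\psi$, the obstacle problem asks for a function $u$ and a multiplier $\lambda$ such that
\begin{equation}\label{obst}
-\Delta u-\lambda=f,\quad u\ge\psi,\quad \lambda\ge0,\quad \lambda\,(u-\psi)=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
\end{equation}
Collocation methods, including physics-informed neural networks (PINNs), see the data only through point values. Bonito, DeVore, Petrova and Siegel \cite{BVPS} determined the best accuracy that such information allows for the Poisson equation. Khan, Mardal and Mishra \cite{KMM} carried this program over to \eqref{obst}. They use fixed points and the $H^1$ norm. In their rate \cite[Theorem 4.1]{KMM}, an obstacle in $B^s_{pq}$ with $p\le2$ contributes the term $m^{-(s-1)/d+1/p-1/2}$. A single bump shows that no method improves this exponent (Remark~\ref{energy}). We ask how much can be gained by using a weaker norm and by choosing the points adaptively or at random.

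For linear elliptic problems, the Aubin--Nitsche argument gains one order in $L^2$. Christof and Meyer \cite{CM} gave one-dimensional obstacle problems for which linear finite elements do not achieve the full gain. A positive one-dimensional result for a related scheme is in \cite{BC}. These works concern particular discretizations. In information-based complexity, randomization does not improve the order of recovering the function $\psi$ itself; see the survey \cite{KU}. Heinrich studied its power for linear elliptic equations \cite{H06}, and showed that adaption helps randomized methods for parametric integration \cite{H23}. Those solution operators are linear, so that independent estimates of different scales can be added. This is not possible for \eqref{obst}, where fine features of the obstacle shield one another and move the contact set. We know of no earlier proof that randomization improves the worst-case order for the obstacle problem.

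\subsection{Our contribution}
We take the obstacle class of \cite{KMM}. Let $1\le p\le2$, $1\le q\le\infty$ and $s>d/p$, and set
\[
\HH=\{\psi:\ \|\psi\|_{B^s_{pq}(\Omega)}\le1,\ \psi\le g\text{ on }\partial\Omega\}.
\]
To isolate the effect of the obstacle, we assume that $f\in L^\infty(\Omega)$ and $g\in C(\partial\Omega)$ are known and bounded by $1$. A method reads at most $m$ values of $\psi$ and returns a function $\hat u$. We compare three classes.
\begin{itemize}
\item[(det)] The method is deterministic, and each point may depend on the values already read.
\item[(ind)] The points are independent random variables whose laws are arbitrary but do not depend on $\psi$. This includes grids, i.i.d.\ points and stratified sampling.
\item[(ran)] Each point may depend on a random seed and on the values already read.
\end{itemize}
Fix $1\le\tau\le p$. For each class, define the minimal error and its order by
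\[
R^\bullet_m=\sup_{f,g}\ \inf_{\text{methods}}\ \sup_{\psi\in\HH}\mathbb{E}\|u-\hat u\|_{L^\tau(\Omega)},\qquad
\alpha^\bullet=\sup\{\alpha:\ R^\bullet_m=O(m^{-\alpha/d})\}.
\]

\begin{theorem}\label{main}
Under the above assumptions, let $\beta=(2-d+d/p)_+$. Then:
\begin{enumerate}
\item[(i)] $\alpha^{\rm det}=\alpha^{\rm ind}=s-2/p$;
\item[(ii)] $\alpha^{\rm ran}>s-2/p$ if and only if $d\ge3$ and $p>1$;
\item[(iii)] $s-\beta-23d/\sqrt s\ \le\ \alpha^{\rm ran}\ \le\ \min\{s-\beta,\ \tfrac d2(s-2/p)\}$.
\end{enumerate}
\end{theorem}

For obstacles in $H^s$ and errors in $L^2$, the theorem says the following.
\begin{itemize}
\item \textbf{No duality gain for standard sampling.} Deterministic and independent points give the order $s-1$. The lower bound holds even for the single number $\int_\Omega u$.
\item \textbf{A strict gain for adaptive random sampling.} For every $d\ge3$ and every $s>d/2$, there is a method that beats all of these by a power of $m$. In the plane there is none.
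\item \textbf{The limiting size of the gain.} The gain is at most $1/2$ for $d=3$ and at most $1$ for $d\ge4$. It converges to these values as $s\to\infty$.
\end{itemize}
When $d\ge3$ and $p>1$, we do not determine $\alpha^{\rm ran}$ exactly for fixed $s$, and the gain that we prove is small for moderate $s$. We make no claim about arithmetic cost.

\subsection{Outline of the paper}
Section~\ref{S2} collects notation and stability estimates and proves the deterministic upper bound. Section~\ref{S3} contains the lower bounds. Section~\ref{S4} proves the sampled maximum principle. Section~\ref{S5} constructs the randomized method and completes the proof of Theorem~\ref{main}.

\section{Functional setting and stability estimates}\label{S2}
\subsection{Function spaces}
The Besov norm is defined by moduli of smoothness, as in \cite{BVPS,KMM}. We write $B_r(x)$ for open balls and $w_\pm=\max(\pm w,0)$. If the $\varphi_i$ belong to a fixed finite subset of $C_c^\infty(B_1)$ and the balls $B_h(x_i)\subset\Omega$ are disjoint, then scaling gives
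\begin{equation}\label{bumps}
\Big\|\sum_{i=1}^N\varphi_i\big((\cdot-x_i)/h\big)\Big\|_{B^s_{pq}}\lesssim N^{1/p}h^{d/p-s}.
\end{equation}

For $1/h\in\mathbb N$, let $\QQ_h$ be the partition of $\overline\Omega$ into closed cubes $Q$ of side $h$ and center $x_Q$. Let $I_h$ be continuous tensor-product Lagrange interpolation on $\QQ_h$, of a fixed degree larger than $s$. Then
\begin{equation}\label{interp}
\sum_{Q\in\QQ_h}\|\psi-I_h\psi\|_{L^\infty(Q)}^p\lesssim h^{sp-d},\qquad\psi\in\HH .
\end{equation}
Indeed, the errors $e_Q$ of best polynomial approximation in $L^p(Q)$ satisfy $\sum_{Q\in\QQ_h}e_Q^p\lesssim h^{sp}$ by Whitney's estimate \cite{DP}. Telescoping over the dyadic subcubes of $Q$ gives
\[
\|\psi-I_h\psi\|_{L^\infty(Q)}\lesssim\sum_{i\ge0}(2^{-i}h)^{-d/p}\Big(\sum_{Q'\in\QQ_{2^{-i}h},\,Q'\subset Q}e_{Q'}^p\Big)^{1/p},
\]
and \eqref{interp} follows from Minkowski's inequality and $s>d/p$.

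\textbf{Averaging operators.} The operator $M_\ell=(1-\ell^2\Delta)^{-1}$ on $\R^d$ is convolution with a positive probability density. We put
\[
D_\ell=1-M_\ell=-\ell^2\Delta M_\ell,\qquad \|F\|_{[\ell]}=\sup_x\frac1{|B_\ell|}\int_{B_\ell(x)}|F| .
\]
Fix a radial, radially nonincreasing probability density $\rho\in C_c^\infty(B_1)$, and let $\rho_\ell=\ell^{-d}\rho(\cdot/\ell)$. For $d\ge3$, let $\Gamma$ be the fundamental solution of $-\Delta$ and let $\Gamma_\ell=\Gamma*\rho_\ell$. For $\ell\le L$ we have $\Gamma_L\le\Gamma_\ell\le\Gamma$, with equality outside $B_L$. Moreover, $\|\Gamma-\Gamma_\ell\|_{L^1}=C\ell^2$ and $|\nabla^i\Gamma_\ell(y)|\lesssim(\ell+|y|)^{2-d-i}$.

Let $z$ be bounded and $\zeta=D_\ell z$. Then $\Delta z=\Delta\zeta-\ell^{-2}\zeta$, and hence
\begin{equation}\label{moll}
z-\rho_\ell*z=-(\Gamma-\Gamma_\ell)*\Delta z=\zeta-\rho_\ell*\zeta+\ell^{-2}(\Gamma-\Gamma_\ell)*\zeta .
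\end{equation}
On an open set $O$ of diameter $\lesssim\ell$, the function $H=z-\zeta-\ell^{-2}\Gamma*(\zeta\one_O)$ is harmonic and satisfies
\begin{equation}\label{harm}
\|z-H\|_{L^1(O)}\lesssim\|D_\ell z\|_{L^1(O)} .
\end{equation}

Differential inequalities are meant in the sense of distributions. We use Kato's inequality in the following form. If $w$ is continuous on an open set and $\sigma\in\R$, then
\begin{equation}\label{kato}
\Delta w\ge\sigma\ \text{ in }\{w>0\}\quad\Longrightarrow\quad\Delta w_+\ge\sigma\one_{\{w>0\}} .
\end{equation}
To see this, let $\Psi$ be smooth, convex and zero near $(-\infty,0]$. Mollifying $w$ gives $\Delta\Psi(w)\ge\sigma\Psi'(w)$, and we let $\Psi'$ increase to $\one_{(0,\infty)}$.

\subsection{Stability of the solution map}
For $\psi\in C(\overline\Omega)$ and $t\in\R$, let $S(\psi,t)$ be the least $v\in C(\overline\Omega)$ such that $-\Delta v\ge f+t$ in $\Omega$, $v\ge\psi$, and $v\ge g$ on $\partial\Omega$. This function exists, equals $\max(g,\psi)$ on $\partial\Omega$, and solves $-\Delta v=f+t$ in $\Omega\cap\{v>\psi\}$. These facts are classical for smooth $\psi$ and $g$ \cite{KS}, and they extend by uniform approximation. For $\psi\in\HH$, the solution of \eqref{obst} is $S(\psi):=S(\psi,0)$. All solutions are extended by zero to $\R^d$.

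\begin{lemma}\label{stab}
Let $u=S(\psi,t)$, $u'=S(\psi',t')$ and $w=u'-u$. Let $\kappa\ge0$, and let $\Phi\ge0$ be bounded and continuous on $\R^d$, with $\Delta\Phi\le\kappa$ and with $|\psi-\psi'|\le\Phi$ in $\overline\Omega$.
\begin{enumerate}
\item[(i)] If $t'-t\le\kappa$, then $\Delta(w-\Phi)_+\ge-2\kappa$ in $\R^d$.
\item[(ii)] If $t'-t=\kappa$, then $w\ge-\Phi$ and $D_\ell w\le2\kappa\ell^2+\Phi+M_\ell\Phi$.
\item[(iii)] If $t'-t=\kappa$ and $\psi=\psi'$, then $\|D_\ell w\|_{L^1(\R^d)}\le4\kappa\ell^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $V=(w-\Phi)_+$ is continuous and vanishes outside $\Omega$. Where $V>0$ we have $u'>u+\Phi\ge\psi'$, so $\Delta w\ge t-t'$. Now \eqref{kato} gives (i).

In (ii), $u'+\Phi$ is admissible in the definition of $u$, so $w\ge-\Phi$. Thus $|w-V|\le\Phi$, while $D_\ell V\le2\kappa\ell^2$ by (i).

For (iii), take $\Phi=0$. Then $\Delta w\ge-2\kappa\one_\Omega$, and $\Delta w$ has integral zero. Its total variation is therefore at most $4\kappa$.
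\end{proof}

\begin{theorem}\label{detup}
For $\psi\in\HH$ we have $\|S(\psi)-S(I_h\psi)\|_{L^p(\Omega)}\lesssim h^{s-2/p}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{stab}(ii) with $\kappa=0$, it suffices to find a superharmonic majorant $\Phi$ of $|\psi-I_h\psi|$ with this norm. For $d=2$, a constant works by \eqref{interp}. For $d\ge3$, take
\[
\Phi=C\Big(h^{d-2}\sum_{Q\in\QQ_h}\|\psi-I_h\psi\|^p_{L^\infty(Q)}\,\Gamma_h(\cdot-x_Q)\Big)^{1/p}.
\]
It is superharmonic because $y\mapsto y^{1/p}$ is concave and increasing, and $\int_\Omega\Phi^p\lesssim h^{sp-2}$ by \eqref{interp}.
\end{proof}

\section{Lower bounds for optimal recovery}\label{S3}
In this section $f=g=0$, $\Omega_0=[1/4,3/4]^d$, and $m$ is large. Let $G$ be the Green operator of $\Omega$ and $v_0=G1$. The function $v_0$ is smooth and positive near $\Omega_0$. Since $\int_\Omega u=\langle\lambda,v_0\rangle$, the lower bounds for $\int_\Omega u$ also apply to one fixed moment of the multiplier.

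\subsection{Deterministic and independent points}
For $d\ge3$ we use about $h^{2-d}$ bumps of width $h$. This is the critical scaling of Cioranescu and Murat \cite{CiMu}. Let $\capa$ denote Newtonian capacity, that is, the mass of the equilibrium measure for the kernel $\Gamma$.

\begin{lemma}\label{caplem}
Let $d\ge3$, and let $x_1,\dots,x_N\in\Omega_0$ have mutual distances $\gtrsim N^{-1/d}$. Assume that $h$ and $\nu=Nh^{d-2}$ are small. Let each $Z_i\subset B_h(x_i)$ be a finite union of disjoint closed balls, and let $U$ be the capacitary potential of $\bigcup_iZ_i$ in $\Omega$. Then
\[
\int_\Omega U=(1+O(\nu+h))\sum_i\capa(Z_i)\,v_0(x_i).
\]
\end{lemma}
\begin{proof}
Let $\pi_i$ be the equilibrium measure of $Z_i$, whose mass is $O(h^{d-2})$, and let $W=\sum_iG\pi_i$. On $Z_i$ we have $G\pi_i=1+O(h^{d-2})$, and the other terms add up to at most $Ch^{d-2}\sum_{l\ne i}|x_i-x_l|^{2-d}\lesssim\nu$. The maximum principle gives $|W-U|\lesssim\nu U$. Finally, $\int_\Omega W=\sum_i\int v_0\,d\pi_i$.
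\end{proof}

The cube $\Omega_0$ contains $2N$ boxes of side $\asymp N^{-1/d}$ at mutual distances $\gtrsim N^{-1/d}$. Each box contains $\asymp h^{-d}/N$ disjoint balls of radius $h$. If a measure $\pi$ has mass at most $m$, then $N$ of the boxes have mass at most $m/N$. We can therefore choose centers as in Lemma~\ref{caplem} with
\begin{equation}\label{centers}
\pi(B_h(x_i))\le Cmh^d,\qquad i=1,\dots,N.
\end{equation}

\begin{theorem}\label{lowdet}
Let $d\ge3$ and $\kappa>0$. Then $R_m^{\rm det}\gtrsim m^{-(s-2/p)/d}$ and $R_m^{\rm ind}\ge c_\kappa m^{-(1+\kappa)(s-2/p)/d}$. Both bounds hold for the approximation of $\int_\Omega u$.
\end{theorem}
\begin{proof}
We take $N=\lfloor\nu_0h^{2-d}\rfloor$ and $a=ch^{s-2/p}$, with small constants $\nu_0$ and $c$. By \eqref{bumps}, all obstacles below belong to $\HH$.

Run a deterministic method on $\psi=0$, and let $\pi$ count its points. Choose $h\asymp m^{-1/d}$ so that the right side of \eqref{centers} is less than $1$. Fix $\varphi\in C_c^\infty(B_1)$ with $\one_{B_{1/2}}\le\varphi\le1$. The obstacle $a\sum_i\varphi((\cdot-x_i)/h)$ produces the same data as $0$, but its solution has integral $\gtrsim a$ by Lemma~\ref{caplem}. This proves the first bound.

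For independent points, we replace each bump by a cluster whose capacity encodes a parity. Fix an integer $n>1+1/\kappa$ and disjoint closed balls $Y_1,\dots,Y_n\subset B_1$. For $I\subset\{1,\dots,n\}$, let $Y_I=\bigcup_{l\in I}Y_l$. Write $\mathbb E_{\rm odd}$ and $\mathbb E_{\rm even}$ for the uniform averages over sets $I$ of odd and even size. For Brownian motion started at $x$, we have $\capa(Z)=\lim_{|x|\to\infty}\mathbb P_x(\text{hit }Z)/\Gamma(x)$. Inclusion--exclusion gives
\[
c_n:=\mathbb E_{\rm odd}\capa(Y_I)-\mathbb E_{\rm even}\capa(Y_I)
=2^{1-n}\lim_{|x|\to\infty}\frac{\mathbb P_x(\text{hit every }Y_l)}{\Gamma(x)} .
\]
This is Choquet's alternation property \cite{Ch}, and $c_n>0$ by the strong Markov property.

Enlarge the $Y_l$ slightly to disjoint closed balls $Y_l'\subset B_1$, so that no $\capa(Y_I)$ grows by more than $c_n/2$. Choose smooth functions with $\one_{Y_l}\le\varphi_l\le\one_{Y_l'}$. Let $\pi$ be the sum of the laws of the points, let $h=m^{-(1+\kappa)/d}$, and take centers satisfying \eqref{centers}. Consider
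\[
\psi=a\sum_{i=1}^N\sum_{l\in I_i}\varphi_l((\cdot-x_i)/h),
\]
where the $I_i$ are independent and uniform, either all among the odd sets or all among the even sets. The function $u/a$ lies between the capacitary potentials of the selected smaller and larger balls. If $\nu_0$ and $h$ are small in terms of $c_n$, Lemma~\ref{caplem} yields
\begin{equation}\label{gap}
\mathbb E_{\rm odd}\int_\Omega u-\mathbb E_{\rm even}\int_\Omega u\ge c_\kappa a .
\end{equation}

By independence of the points, the probability that all $n$ larger balls of some cluster are sampled is at most
\[
\sum_i\pi(B_h(x_i))^n\le m^{1+\kappa}(Cm^{-\kappa})^n=o(1).
\]
For any other point set, the data have the same law under both priors, because any $n-1$ membership indicators of $I_i$ are independent fair bits. Since $0\le\int_\Omega u\le a$, an estimator may be assumed to lie in $[0,a]$. Its two means then differ by $o(a)$. By \eqref{gap}, its mean error is at least $c_\kappa a/3$ under one of the priors.
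\end{proof}

\subsection{Arbitrary randomized methods}
The next proof uses Bakhvalov's standard averaging argument; see \cite{No}.

\begin{theorem}\label{lowran}
For $d=2$ we have $R_m^{\rm ran}\gtrsim m^{-(s-2/p)/2}/\log m$, also for the approximation of $\int_\Omega u$. For $d\ge3$ we have $R_m^{\rm ran}\gtrsim m^{-(s-\beta)/d}+m^{-(s-2/p)/2}$.
\end{theorem}
\begin{proof}
Suppose that $2m$ obstacles in $\HH$ have disjoint supports and satisfy $\int_\Omega u\ge\eps$. For every value of the seed, at least $m$ of them produce the same data as $\psi=0$. Averaging gives $R_m^{\rm ran}\ge\eps/4$. We apply this twice.

First take single bumps of width $h\asymp m^{-1/d}$ and height $a=ch^{s-d/p}$ in $\Omega_0$. Comparison with a multiple of the Green function gives $\eps\gtrsim a/\log m$ for $d=2$, and $\eps\gtrsim ah^{d-2}$ for $d\ge3$. The latter has order $h^{s-\beta}$ when $\beta>0$.

Next let $d\ge3$ and $h=cm^{-1/2}$. Each box used for \eqref{centers} now contains $2m$ disjoint balls of radius $h$. Hence there are $2m$ disjointly supported obstacles of the first type in the proof of Theorem~\ref{lowdet}, and $\eps\gtrsim h^{s-2/p}$.

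It remains to prove the bound $m^{-s/d}$ when $\beta=0$. In this case $d\ge4$ and $s>2$. Take $2m$ disjoint balls $B_h(x_i)\subset\Omega_0$ with $h\asymp m^{-1/d}$, and independent random signs $\xi_i$. Set
\[
\psi(y)=c\prod_{l=1}^d\sin(\pi y_l)+ch^s\sum_i\xi_i\varphi((y-x_i)/h).
\]
For small $h$ this function is superharmonic and vanishes on $\partial\Omega$, so $u=\psi$. At least $m$ signs remain unseen, and each contributes $\gtrsim h^{s+d}$ to the expected $L^1$ error.
\end{proof}

\begin{remark}\label{energy}
The single bumps satisfy $\|\nabla u\|_{L^2}^2\gtrsim a^2h^{d-2}$, with an extra factor $1/\log m$ if $d=2$. Thus no randomized method improves the obstacle exponent in \cite[Theorem 4.1]{KMM}. The lower bound there is derived from an equivalence between the norms of solution differences and data differences. That equivalence fails in general, since every $\psi\le0$ gives $u=0$ when $f=g=0$, and we do not use it.
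\end{remark}

\section{A maximum principle with sampled multipliers}\label{S4}
From now on $d\ge3$. Where two obstacles agree, complementarity gives a sign condition for the difference $w$ of the solutions. We show that it suffices to have this condition on a sampled set $E$, provided that a reweighted sample of $\Delta w$ has nearly the same potential as $\Delta w$. For scales $\ell<L$, the sampling error is measured by
\[
\NN(\mu)=\|(\Gamma_\ell-\Gamma_L)*\mu\|_{L^\infty}+L^2\|\rho_L*\mu\|_{L^\infty}.
\]

\begin{theorem}\label{maxp}
Let $T$ be sufficiently large, depending only on $d$ and $\rho$. Let $L\ge T\ell$, $\gamma>0$, $\delta=T^2\gamma/L^2$ and $\sigma=\pm\delta$. Let $E\subset\R^d$ be open, and let $w\in C_c(\R^d)$ satisfy $|w|\le\delta\ell^2\exp(T^{1/d})$. Let $\omega=\rho_\ell*\omega_0$, where $0\le\omega_0\le T$ and $\omega_0-1$ has compact support. Assume that:
\begin{enumerate}
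\item[(a)] $\Delta w\ge\sigma$ in $E\cap\{w>0\}$, and $\Delta w\le\sigma$ in $E\cap\{w<0\}$;
\item[(b)] $B_{7\ell}(y)\subset E$ whenever $\omega(y)>0$;
\item[(c)] for every $x$, either $B_{6\ell}(x)\subset E$, or $\|w-H\|_{L^1(B_{6\ell}(x))}\le\gamma\ell^d$ for some $H$ harmonic in that ball;
\item[(d)] $\mu=(\omega-1)(\Delta w-\sigma)$ satisfies $\NN(\mu)\le\gamma$.
\end{enumerate}
Put $\phi=\rho_\ell*w_+$. Then $\phi\le V+4T^2\gamma$, where $V=0$ if $\sigma=\delta$, and $V=M_L\phi$ if $\sigma=-\delta$.
\end{theorem}
\begin{proof}
Constants in this proof depend only on $d$ and $\rho$. Note that $\delta\ell^2\le\gamma$. By (a) and \eqref{kato},
\begin{equation}\label{sub}
\Delta w_+\ge\sigma\one_{\{w>0\}},\qquad\Delta w_-\ge-\delta\qquad\text{in }E.
\end{equation}

\emph{Step 1: spherical means of $V$.} Let $\bar\phi(r)$ and $\bar V(r)$ be the spherical means about a point $x$. We claim that
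\begin{equation}\label{means}
\phi(x)-V(x)\ge T\gamma\quad\Longrightarrow\quad\bar V(r)\le V(x)\ \text{ for }r\le4\ell .
\end{equation}
Only the case $V=M_L\phi$ needs proof. On $B_{5\ell}(x)$, the function $\phi$ is within $C\gamma$ of a subharmonic function. This follows from \eqref{sub} in the first case of (c), and by comparison with $\rho_\ell*H_+$ in the second. Hence $\bar\phi(r)\ge\phi(x)-C\gamma>V(x)$. In the equation
\[
L^2(r^{d-1}\bar V')'=r^{d-1}(\bar V-\bar\phi),
\]
the right side is therefore negative for small $r>0$, and it stays negative as long as $\bar V\le V(x)$. Thus $\bar V$ decreases on $[0,4\ell]$.

\emph{Step 2: removing the positive part.} Suppose, for a contradiction, that $\Lambda=\max(\phi-V)>4T^2\gamma$. Put $\Lambda_1=\sup(\rho_\ell*w-V)$, which is nonnegative because $V$ vanishes at infinity.

Let $x_0$ be a boundary point of the compact set $\{\phi-V=\Lambda\}$. If $B_{6\ell}(x_0)\subset E$, then $\phi-V$ is subharmonic near $x_0$. This is clear from \eqref{sub} if $\sigma=\delta$, and otherwise $\Delta(\phi-V)\ge-\delta+(\phi-V)/L^2>0$ there. The strong maximum principle then contradicts the choice of $x_0$.

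So the second case of (c) holds at $x_0$. On $B_\ell(x_0)$ we have $H\le\rho_\ell*w+C\gamma$, and hence $H_+\le V+\Lambda_1+C\gamma$. By \eqref{means},
\[
\phi(x_0)\le\rho_\ell*H_+(x_0)+C\gamma\le V(x_0)+\Lambda_1+C\gamma .
\]
Thus $\Lambda_1\ge\Lambda-C\gamma$.

\emph{Step 3: a maximum in the sampled set.} The smooth function $Y=\rho_\ell*w-V-(\Gamma_\ell-\Gamma_L)*\mu$ vanishes at infinity. By (d) and Step 2, it has a positive maximum at some point $x$, and
\begin{equation}\label{near}
\phi(x)-V(x)\ge\Lambda-C\gamma .
\end{equation}
With $\varphi=\omega\,\rho_\ell(x-\cdot)\ge0$, we compute
\[
0\ge\Delta Y(x)=\sigma-\Delta V(x)+\langle\Delta w-\sigma,\varphi\rangle-\rho_L*\mu(x).
\]
For both signs of $\sigma$ we have $\sigma-\Delta V(x)\ge\delta$, by \eqref{near}. Also $|\rho_L*\mu|\le\delta/T^2$. Therefore
\begin{equation}\label{contra}
\langle\Delta w-\sigma,\varphi\rangle\le-\delta/2 .
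\end{equation}
In particular $\varphi\ne0$, so $B_{6\ell}(x)\subset E$ by (b).

\emph{Step 4: $w$ is positive on most of $B=B_{4\ell}(x)$.} By \eqref{sub}, the function $w_++\delta|\cdot-x|^2$ is subharmonic in $B_{6\ell}(x)$. Hence $w_+\le\phi+C\gamma\le V+\Lambda+C\gamma$ on $B$. Since $\rho_\ell$ is a mixture of uniform densities on balls of radius at most $\ell$, the mean of $w_+$ over $B$ is at least $\phi(x)-C\gamma$.

By \eqref{means} and \eqref{near}, the nonnegative function $V+\Lambda+C\gamma-w_+$ thus has mean $O(\gamma)$ over $B$. It is at least $\Lambda$ where $w\le0$. Consequently,
\begin{equation}\label{small}
|B\cap\{w\le0\}|\le CT^{-2}\ell^d .
\end{equation}

\emph{Step 5: the negative part is negligible.} Choose $r=C_1T^{-2/d}\ell$, with $C_1$ so large that the set in \eqref{small} has measure at most $|B_r|/2$. Whenever $B_r(y)\subset B$, the mean value inequality and \eqref{sub} give
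\[
w_-(y)\le\tfrac12\sup_{B_r(y)}w_-+\delta r^2 .
\]
Iterating, we obtain $w_-\le2^{-\lfloor3\ell/r\rfloor}\|w\|_{L^\infty}+2\delta r^2\le3\delta\ell^2$ on $B_\ell(x)$. Since $|\varphi|+\ell^2|\Delta\varphi|\le CT\ell^{-d}$, it follows from \eqref{sub} and \eqref{small} that
\[
\langle\Delta w-\sigma,\varphi\rangle\ge-\delta\int_{\{w\le0\}}\varphi-\int w_-\Delta\varphi\ge-C\delta/T .
\]
For large $T$ this contradicts \eqref{contra}.
\end{proof}

\section{Recovery by adaptive random sampling}\label{S5}
\begin{theorem}\label{ranup}
Let $d\ge3$, $J\in\mathbb N$ and $\theta>0$, with $5J\theta<2-\beta$. Then
\[
\alpha^{\rm ran}\ge\min\Big\{s-\beta-\frac{2+d/p}{J}-5J\theta,\ \Big(s-\frac2p\Big)\Big(1+\frac\theta d\Big)\Big\}.
\]
\end{theorem}

The method resolves the obstacle on a finer mesh in a small random part of the domain. It maintains sets of candidate obstacles $\CC_1\supset\dots\supset\CC_J$. A candidate is kept if it fits the data and if the random sample is representative for its own multiplier. The true obstacle passes this test with high probability, and Theorem~\ref{maxp} will show that all survivors have nearby solutions. This way of selecting candidates is modeled on typical-set decoding in information theory. The sampling weights are those of Horvitz and Thompson \cite{HT}.

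\subsection{Parameters and the first stage}
Let $K$ be a large integer. For $0\le j\le J$, set
\begin{gather*}
h=K^{-J},\qquad T=\lceil h^{-\theta/d}\rceil^d,\qquad\eta=hT^{-1/d},\qquad\ell_j=hK^j,\\
A_j=h^sK^{(j+1)d/p},\qquad\eps_j=h^sK^{d/p}(T^5K^\beta)^j,\qquad\delta_j=\eps_j/\ell_j^2 .
\end{gather*}
The assumption on $\theta$ gives $T\le K$ and $\delta_{j+1}\le\delta_j/4$ for large $K$. Constants may depend on $d,s,p,q,J,\theta$, but not on $K$ or on the data. An event is \emph{negligible} if its probability is at most $h^{-C}e^{-cT}$, which is eventually smaller than any power of $h$.

The method first reads $I_h\psi$. To \emph{open} a cube $Q\in\QQ_h$ means to read $I_\eta\psi$ on $Q$, which costs $O(T)$ values. Opening a set of volume $O(1/T)$ therefore costs $O(h^{-d})$ values.

Put $e=I_\eta\psi-I_h\psi=I_\eta(\psi-I_h\psi)$. By \eqref{interp}, $\sum_Q\|e\|^p_{L^\infty(Q)}\lesssim h^{sp-d}$. For $1\le j\le J$, call $Q$ \emph{$j$-tall} if $\|e\|_{L^\infty(Q)}>A_{j-1}$. There are $O(\ell_j^{-d})$ such cubes.

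\textbf{Stage 0.} Select each $Q\in\QQ_h$ independently with probability $1/T$, and open the selected cubes. For $1\le j\le J$, \emph{flag} each $P\in\QQ_{\ell_j}$ that contains at least $T/2$ selected $j$-tall cubes. The flagged cubes have total volume $O(1/T)$. Open every $Q$ that meets one of them.

Let $\CC_1$ consist of the obstacles in $\HH$ that fit the values read so far and have, for each $j$, fewer than $T^2$ $j$-tall cubes in every unflagged $P\in\QQ_{\ell_j}$. By Chernoff's bound, a cube $P$ with at least $T^2$ of them remains unflagged with probability at most $e^{-T/8}$. So the true obstacle lies in $\CC_1$ outside a negligible event.

Fix a continuous $\chi:\overline\Omega\to[0,1]$ that equals $1$ on the flagged cubes and vanishes outside the opened ones. For each $\psi\in\CC_1$ and $0\le j\le J$, define
\[
\psi_j=I_h\psi+\chi e+\max\{-A_j,\min\{A_j,(1-\chi)e\}\},\qquad u_{j,t}=S(\psi_j,t).
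\]
Primes and stars denote the same objects for candidates $\psi'$ and $\psi^*$. We have $\psi_J=I_\eta\psi$ and $|\psi_0-\psi_0'|\le2A_0$. Moreover, $\psi_j=\psi_j'$ on every opened cube on which both candidates fit the data.

\begin{lemma}\label{major}
For $\psi\in\CC_1$ and $1\le j\le J$, there is a nonnegative $\Phi_j\in C_c^\infty(\R^d)$ such that
\[
|\psi_j-\psi_{j-1}|\le\Phi_j,\qquad\Delta\Phi_j\le\delta_j/2,\qquad\|\Phi_j\|_{[\ell_j]}+\|\Phi_j\|_{L^p(\R^d)}\le\eps_j .
\]
\end{lemma}
\begin{proof}
Take $\Phi_j=CA_jh^{d-2}\sum_Q(\Gamma_h-\Gamma_{\ell_j})(\cdot-x_Q)$, summing over the $j$-tall cubes contained in unflagged cubes of $\QQ_{\ell_j}$. The difference $\psi_j-\psi_{j-1}$ vanishes outside these cubes and is bounded by $A_j$. This gives the first inequality.

Only $O(T^2)$ terms are nonzero on any ball of radius $\ell_j$. Since $\Delta(\Gamma_h-\Gamma_{\ell_j})\le\rho_{\ell_j}$, we get
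\[
\ell_j^2\Delta\Phi_j\le CT^2A_jK^{j(2-d)}\le CT^2h^sK^{d/p+j\beta}.
\]
The $L^p$ mean of $\Phi_j$ over such a ball is at most
\[
CT^2A_j\Big(\ell_j^{-d}\int_{B_{\ell_j}}(1+|y|/h)^{p(2-d)}dy\Big)^{1/p}\le CT^2h^sK^{d/p+j\beta}\log K .
\]
Both bounds are $o(\eps_j)$, and $\Phi_j$ is supported in $[-1,2]^d$.
\end{proof}

\subsection{Control at one scale}
Call a family of functions \emph{$j$-controlled} if there is a single $\Theta\ge0$ with $\|\Theta\|_{L^1(\R^d)}\lesssim\eps_j$ such that every member $F$ satisfies $\|(F-\Theta)_+\|_{[\ell_j]}\lesssim\eps_j$. This property is preserved by sums and by convolution with a fixed nonnegative kernel of bounded mass. A $j$-controlled family is also $(j+1)$-controlled. We construct the sets $\CC_j$ so that
\begin{equation}\label{ind}
\big\{D_{\ell_j}(u'_{j-1,t+\delta_j}-u_{j-1,t}):\ \psi,\psi'\in\CC_j,\ t\in\{-2\delta_j,\delta_j\}\big\}\quad\text{is $j$-controlled.}
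\end{equation}
For $j=1$ this follows from Lemma~\ref{stab}(ii) with $\Phi=2A_0$. The next lemma turns this one-sided bound into a two-sided bound that also covers the next truncation level.

\begin{lemma}\label{env}
Assume \eqref{ind} for some $j\le J$. There is $\Theta_j\ge0$, determined by the sampling history, with $\|\Theta_j\|_{L^1}\lesssim\eps_j$ and with the following property. For $\psi,\psi'\in\CC_j$ and $|t|,|t'|\le\delta_j/2$,
\begin{align}
|D_{\ell_j}(u_{j,t}-u'_{j,t'})|&\le\Theta_j+F,\label{envA}\\
|D_{\ell_j}(u_{J,0}-u'_{J,0})|&\le\Theta_j+F+\tilde F.\label{envB}
\end{align}
Here $F,\tilde F\ge0$ may depend on $\psi,\psi',t,t'$, and they satisfy $\|F\|_{[\ell_j]}\lesssim\eps_j$ and $\|\tilde F\|_{L^p}\lesssim\eps_J$.
\end{lemma}
\begin{proof}
Fix $\psi^*\in\CC_j$, and let $v^\pm=u^*_{j-1,\pm2\delta_j}$. Write
\begin{align*}
u_{j,t}-u'_{j,t'}={}&(u_{j,t}-u_{j-1,-\delta_j})+(u'_{j-1,\delta_j}-u'_{j,t'})\\
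&+(u_{j-1,-\delta_j}-v^-)+(v^+-u'_{j-1,\delta_j})-(v^+-v^-),
\end{align*}
and apply $D_{\ell_j}$. By Lemmas~\ref{stab}(ii) and \ref{major}, the first term is at most $3\eps_j+\Phi_j+M_{\ell_j}\Phi_j$, and the second obeys the same bound with $\Phi_j'$. The next two terms are covered by \eqref{ind}, with some function $\Theta$. The last term does not depend on $\psi$ or $\psi'$, and its $L^1$ norm is at most $16\eps_j$ by Lemma~\ref{stab}(iii).

Take $\Theta_j=2\Theta+|D_{\ell_j}(v^+-v^-)|$, and exchange the two candidates to bound the other sign. This proves \eqref{envA}. For \eqref{envB}, use the same decomposition with $u_{J,0}$ and $u'_{J,0}$ in place of $u_{j,t}$ and $u'_{j,t'}$. Replace $\Phi_j$ by $\Phi_j+\dots+\Phi_J$, which has Laplacian at most $\delta_j$ and $L^p$ norm $O(\eps_J)$.
\end{proof}

\subsection{Passing to the next scale}
Let $1\le j<J$ and assume \eqref{ind}. Write $\ell=\ell_j$, $L=\ell_{j+1}$ and $\gamma=T^3K^\beta\eps_j$, so that $T^2\gamma=\eps_{j+1}$.

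\textbf{Stage $j$.} Fix $\psi^*\in\CC_j$. Extend the grid $\QQ_\ell$ to $\R^d$, and let $P^+$ be the open $8\ell$-neighborhood of a grid cube $P$. Call $P$ \emph{light} if
\[
P^+\subset\Omega\quad\text{and}\quad\int_{P^+}\Theta_j\le T\eps_j\ell^d .
\]
Using fresh randomness, select each light cube independently with probability $1/T$. Let $E_j$ be the union of the sets $P^+$ over all cubes that are selected or not light. Open every $Q\in\QQ_h$ that meets $E_j$. The cubes that are not light account for volume $O(1/T)$ in $\Omega$, by Markov's inequality and $\ell\le1/K\le1/T$.

Let $\omega_0$ equal $T$ on the selected cubes, $0$ on the other light cubes, and $1$ elsewhere. Put $\omega=\rho_\ell*\omega_0$ and
\[
\mu_{\psi,t}=(\omega-1)\big(\Delta(u_{j,t}-u^*_{j,0})+t\big).
\]
In $\Omega$, the second factor is the difference of the multipliers of $u^*_{j,0}$ and $u_{j,t}$. Let $\CC_{j+1}$ consist of those $\psi\in\CC_j$ that fit the new values and satisfy
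\begin{equation}\label{test}
\NN(\mu_{\psi,t})\le\gamma/2\qquad\text{for }t\in\{\pm\delta_{j+1},\pm2\delta_{j+1}\}.
\end{equation}

We record one consequence of \eqref{harm} and \eqref{envA}. For each light $P$ and each difference $z=u_{j,t}-u'_{j,t'}$ as in \eqref{envA}, there is a harmonic function $H$ on $P^+$ with
\begin{equation}\label{light}
\|z-H\|_{L^1(P^+)}\lesssim T\eps_j\ell^d .
\end{equation}

\begin{lemma}\label{typ}
Conditionally on the earlier stages, any fixed $\psi\in\CC_j$ satisfies \eqref{test} outside a negligible event.
\end{lemma}
\begin{proof}
Let $z=u_{j,t}-u^*_{j,0}$ and $\chi_P=\rho_\ell*\one_P$. Then $\omega-1=\sum_P\xi_P\chi_P$, where the sum runs over the light cubes. The $\xi_P$ are independent, have mean zero, and take values in $\{-1,T-1\}$.

Let $k$ be either of the kernels $\Gamma_\ell-\Gamma_L$ and $L^2\rho_L$. Both are supported in $B_L$ and satisfy $|\nabla^ik(y)|\lesssim(\ell+|y|)^{2-d-i}$. We have $k*\mu_{\psi,t}(x)=\sum_P\xi_Pc_P(x)$, where, with $H$ from \eqref{light},
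\[
c_P(x)=\int(z-H)\,\Delta\big(\chi_P\,k(x-\cdot)\big)+t\int\chi_P\,k(x-\cdot).
\]
Therefore $|c_P(x)|\lesssim T\eps_j(1+|x-x_P|/\ell)^{2-d}$, and $c_P(x)=0$ when $|x-x_P|>CL$. Since $\beta\ge1/2$ for $d=3$,
\[
\sum_Pc_P(x)^2\lesssim T^2\eps_j^2\sum_{1\le n\le CK}n^{3-d}\lesssim T^2\eps_j^2K^{2\beta}\log K .
\]
Hoeffding's inequality gives
\[
\mathbb P\big(|k*\mu_{\psi,t}(x)|>\gamma/8\big)\le2\exp(-cT^2/\log K).
\]
The same formula shows that $k*\mu_{\psi,t}$ has Lipschitz constant at most $h^{-C}\gamma$. Its support lies in $[-1,2]^d$. A union bound over a net of $h^{-C}$ points, the two kernels and the four values of $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{step}
For every outcome of Stage $j$, property \eqref{ind} holds with $j+1$ in place of $j$.
\end{lemma}
\begin{proof}
Let $\delta=\delta_{j+1}$, $t\in\{-2\delta,\delta\}$ and $\psi,\psi'\in\CC_{j+1}$, and put $w=u'_{j,t+\delta}-u_{j,t}$. We check the hypotheses of Theorem~\ref{maxp} with $E=E_j$ and $\sigma=-\delta$.

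The obstacles $\psi_j$ and $\psi_j'$ agree on $E_j\cap\overline\Omega$, which contains $\partial\Omega$. Hence $w\in C_c(\R^d)$. At a point of $E_j$ where $w\ne0$, the larger of the two solutions lies strictly above the common obstacle. It solves its equation nearby, while the smaller one is a supersolution of its own. This gives (a). Condition (b) holds by construction, and (c) follows from \eqref{light}. Condition (d) follows from \eqref{test}, because
\[
(\omega-1)(\Delta w+\delta)=\mu_{\psi',t+\delta}-\mu_{\psi,t}.
\]
Finally, $\|w\|_{L^\infty}/(\delta\ell^2)\le h^{-C}\le\exp(T^{1/d})$ for large $K$.

The same hypotheses hold for $-w$ with $\sigma=\delta$. The two conclusions are $D_L(\rho_\ell*w_+)\le4\eps_{j+1}$ and $\rho_\ell*w_-\le4\eps_{j+1}$. Hence
\[
D_Lw\le8\eps_{j+1}+|w-\rho_\ell*w|+M_L|w-\rho_\ell*w| .
\]
By \eqref{moll} and \eqref{envA}, the functions $|w-\rho_\ell*w|$ form a $j$-controlled family. The claim follows.
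\end{proof}

\subsection{Error control}
\begin{lemma}\label{diam}
All $\psi,\psi'\in\CC_J$ satisfy $\|S(I_\eta\psi)-S(I_\eta\psi')\|_{L^p(\Omega)}\lesssim K^2\eps_J$.
\end{lemma}
\begin{proof}
Let $w=u_{J,0}-u'_{J,0}$. Since $\ell_J=1$, estimate \eqref{envA} gives $\|D_1w\|_{L^1(\Omega)}\lesssim\eps_J$. The kernel of $M_1$ has positive mass outside $[-1,1]^d$, so $\|M_1w\|_{L^1(\Omega)}\le c\|w\|_{L^1(\Omega)}$ with $c<1$. Thus $\|w\|_{L^1}\lesssim\eps_J$.

To pass to $L^p$, put $\phi_j=\rho_{\ell_j}*|w|$, so that $\|\phi_J\|_{L^p}\lesssim\eps_J$. Let $1\le j<J$. The obstacles $\psi_J$ and $\psi_J'$ agree on $E_j\cap\overline\Omega$, so $|w|$ is subharmonic in $E_j$ by \eqref{kato}. Hence $\Delta\phi_j\ge0$ outside the light cubes of Stage $j$.

On a light cube $P$, let $H$ be the harmonic approximation of $w$ on $P^+$ given by \eqref{harm}. Since $|H|$ is subharmonic, \eqref{envB} yields
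\[
\Delta\phi_j\ge-C\ell_j^{-2-d}\|w-H\|_{L^1(P^+)}\ge-C\ell_j^{-2}\Big(T\eps_j+\ell_j^{-d}\int_{P^+}\tilde F\Big)\qquad\text{on }P.
\]
Thus $\|(\Delta\phi_j)_-\|_{L^p}\lesssim\eps_J/\ell_j^2$. By \eqref{moll},
\[
\phi_j\le\rho_{\ell_j}*\phi_{j+1}+(\Gamma-\Gamma_{\ell_{j+1}})*(\Delta\phi_j)_- ,
\]
so $\|\phi_j\|_{L^p}\le\|\phi_{j+1}\|_{L^p}+CK^2\eps_J$. It follows that $\|\phi_1\|_{L^p}\lesssim K^2\eps_J$.

Finally, apply Lemma~\ref{stab}(i) to $w$ and to $-w$, with $\Phi=2A_0+\sum_j(\Phi_j+\Phi_j')$ and $\kappa=2\delta_1$. It gives $\Delta(|w|-\Phi)_+\ge-8\delta_1$. By \eqref{moll}, we obtain $|w|\le\Phi+\phi_1+C\eps_1$. Since $\|\Phi\|_{L^p(\Omega)}\lesssim\eps_J$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ranup}]
Run Stages $0,\dots,J-1$, and return $S(\psi')$ for any $\psi'\in\CC_J$. Stop and return $0$ if a candidate set is empty, or if Stage $j$ selects more than $2\ell_j^{-d}/T$ cubes. The latter event is negligible by Chernoff's bound, since $\ell_j^{-d}/T\ge T^2$. Every run then reads $O(h^{-d})$ values. The seed takes finitely many values, so no question of measurability arises.

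By Stage 0 and Lemma~\ref{typ}, the true obstacle lies in $\CC_J$ outside a negligible event. On that event the error is bounded by a constant. Lemma~\ref{diam} and Theorem~\ref{detup} now give
\[
\mathbb E\|u-\hat u\|_{L^p(\Omega)}\lesssim K^{2+d/p}T^{5J}h^{s-\beta}+\eta^{s-2/p}.
\]
It remains to take the largest $K$ allowed by the budget $m$, for which $h\asymp m^{-1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Theorem~\ref{detup} shows that all three orders are at least $s-2/p$. Theorems~\ref{lowdet} and \ref{lowran} then give (i) and the upper bound in (iii).

If $d=2$ or $p=1$, then $\beta=2/p$, so $\alpha^{\rm ran}=s-2/p$ and all claims hold. Otherwise $\beta<2/p$. Taking first $J$ large and then $\theta$ small in Theorem~\ref{ranup} proves (ii).

For the lower bound in (iii), we may assume $23d/\sqrt s<2-\beta$, since $\alpha^{\rm ran}\ge s-2$. Then $s\ge16$. Choose $J=\lceil\sqrt s/4\rceil\le\sqrt s/2$ and $\theta=6d/s$. We get $(2+d/p)/J\le8d/\sqrt s$ and $5J\theta\le15d/\sqrt s<2-\beta$. Since $s-2/p\ge s/3$ for $d\ge3$, the second entry of the minimum in Theorem~\ref{ranup} is at least $s$. This proves (iii).
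\end{proof}

\section{Conclusion}
For the obstacle classes of \cite{KMM} on the cube, with known load and boundary data, deterministic and independent collocation points have optimal order $s-2/p$ in $L^\tau$, $1\le\tau\le p$. No choice of loss or network improves this worst-case order. Adaptive random sampling improves it exactly when $d\ge3$ and $p>1$, and the gain tends to $\min\{2/p,(d-2)(1-1/p)\}$ as $s\to\infty$. Three questions remain open: the exact order for fixed $s$, whether correlated but nonadaptive points can also gain, and whether the test \eqref{test} can be turned into an efficient training loss.

\end{document}
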